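# Policy Regret under Fading Memory: What Does a Long or Unknown Memory Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

Against an adversary that remembers a bounded number of past actions, the optimal policy regret is of order $\sqrt T$ with full information and $T^{2/3}$ with bandit feedback. Against one that remembers everything, it is linear. What happens in between, and must a bandit learner be told how long the memory is? We answer both questions for finitely many actions and every rate $g(k)$ at which the influence of old actions fades. With full information we determine the minimax regret up to universal constants, using an efficient algorithm whose switches cluster at every time scale. With bandit feedback we determine, up to logarithms, both the minimax regret and the cost of not knowing $g$. In particular, a single bandit algorithm has regret $\tilde O(\sqrt T)$ against oblivious adversaries and $\tilde O(T^{2/3})$ against adversaries of any constant memory. For $g(k)=k^{-\beta}$, this pair of guarantees is achievable if and only if $\beta\ge2$.

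## 1 Introduction

We consider a *learner* that picks one of $N$ actions in each of $T$ rounds. Its loss is set by an *adversary* and may depend on all the actions it has played so far. Performance is measured by *policy regret*: the learner's total loss minus the loss it would have had by playing the best single action from the start.

Merhav et al. (2002) studied this problem with full information when each loss depends on the current action and the previous $m$. Algorithms that rarely switch achieve regret of order $\sqrt T$ there (Geulen et al., 2010; Anava et al., 2015). For bandit feedback, Arora et al. (2012) obtained $\tilde O((m+1)N^{1/3}T^{2/3})$ without knowledge of $m$, and showed that unrestricted memory forces linear regret. Dekel et al. (2014) proved that the exponent $2/3$ is optimal.

We study the range between bounded and unrestricted memory. Suppose that changing all but the last $k$ actions changes the loss by at most $g(k)$. For $g(k)=k^{-\beta}$ with $\beta<1$, the total effect of one switch is unbounded. Charging each switch separately then gives regret $T^{1/(1+\beta)}$ with full information. Playing in batches gives $T^{(1+\beta)/(1+2\beta)}$ with bandit feedback, provided the batch length is tuned to $\beta$.

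Are these rates optimal, and is the tuning necessary? We show that the first rate can be improved polynomially, that the second cannot, and that the cost of dispensing with the tuning has a sharp threshold (Table 1).

| | $\beta<\frac12$ | $\frac12<\beta<1$ | $1<\beta<2$ | $\beta\ge2$ |
|---|---|---|---|---|
| Full information | $T^{1-\beta}$ ★ | $\sqrt T$ ★ | $\sqrt T$ | $\sqrt T$ |
| Bandit | $T^{\frac{1+\beta}{1+2\beta}}$ ★ | $T^{\frac{1+\beta}{1+2\beta}}$ ★ | $T^{2/3}$ | $T^{2/3}$ |
| Bandit, keeping $\sqrt T$ against oblivious adversaries | $T^{\frac{2+\beta}{2+2\beta}}$ ★ | $T^{\frac{2+\beta}{2+2\beta}}$ ★ | $T^{\frac{2+\beta}{2+2\beta}}$ ★ | $T^{2/3}$ ★ |

*Table 1: Optimal dependence on $T$, up to logarithms, for $g(k)=k^{-\beta}$. A star marks a rate settled here.*

### 1.1 Our Contributions

Our results hold for every nonincreasing $g$. Let $K\in\{1,2,\dots,\infty\}$ be a random variable with $\Pr[K>k]=g(k)$, and let $\sigma(B)=\sum_{k=1}^Bg(k)$. With $B$ ranging over the positive integers, define

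$$F(g)=\mathbb E\min\{T,\sqrt{KT\ln N}\},$$

$$V(g)=\min_B\Big\{\sqrt{NTB}+\frac{T\sigma(B)}B\Big\},\qquad A_R(g)=\min_B\Big\{\frac{NTB}R+Tg(B)\Big\}.$$

1. With full information, the minimax regret is $\Theta(F(g))$ (Theorems 4.1 and 4.3). For fixed $N$, it is $O(\sqrt T)$ exactly when $\sum_kg(k)/\sqrt k<\infty$.
2. With bandit feedback, the minimax regret is $\tilde\Theta(V(g))$ (Theorems 5.1 and 5.7).
3. For each $R\in[\sqrt{NT},T]$, an efficient bandit algorithm that is not given $g$ has regret $\tilde O(R+V(g)+A_R(g))$ for all $g$ at once. This is $\tilde O(R)$ against oblivious adversaries. Subject to that guarantee, the bound is optimal for every $g$, up to logarithms and the additive term $R$ (Theorems 5.7 and 5.8).

The third result is new already for bounded memory. With $R=N^{1/3}T^{2/3}$, it gives the optimal regret $\tilde O((mN)^{1/3}T^{2/3})$ for all $1\le m\le\sqrt{T/N}$ without knowledge of $m$. With $R=\sqrt{NT}$, it gives this regret for $1\le m\le(T/N)^{1/4}$, together with $\tilde O(\sqrt{NT})$ for $m=0$.

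## 2 Related Work

The closest works are Arora et al. (2012) and Dekel et al. (2014). We use the batching of the former and the noise process of the latter. Cesa-Bianchi et al. (2013) studied bounded memory under a weaker form of full information, in which only the last action can be varied.

Unbounded memory has been treated under additional assumptions. Kumar et al. (2023) consider convex losses with finite effective memory capacity. Arora (2026) treats exponentially fading memory in partially observable Markov games. Bhatia and Sridharan (2020) give nonconstructive bounds for general dynamics, and de Farias and Megiddo (2006) study long-run performance in reactive environments. Emek et al. (2020) reduce stateful problems to experts with a fixed switching cost, for which the algorithm of Kalai and Vempala (2005) applies.

Unavoidable trade-offs between bandit guarantees were found in other settings by Lattimore (2015) and Hadiji (2019). Our bandit algorithm runs a fast method until a test rejects it, as in Bubeck and Slivkins (2012). It schedules random checks at many scales, as in Auer et al. (2019).

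## 3 Preliminaries

Let $N,T\ge2$ with $\ln N\le T$, and put $d=\lfloor\log_2T\rfloor+1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. A tilde hides powers of $d$.

Before play, the adversary fixes functions $f_t:[N]^t\to[0,1]$. In round $t$ the learner plays $x_t$ and loses $f_t(x_{1:t})$. It then sees $f_t$ (*full information*) or only the number $f_t(x_{1:t})$ (*bandit feedback*). With $\ell_t(i)=f_t(i,\dots,i)$, the regret is

$$\mathbb E\sum_{t=1}^Tf_t(x_{1:t})-\min_i\sum_{t=1}^T\ell_t(i).$$

A *profile* is a nonincreasing function $g:\{1,2,\dots\}\to[0,1]$. The adversary is *$g$-fading* if $|f_t(x)-f_t(x')|\le g(k)$ whenever $x$ and $x'$ agree in their last $k$ coordinates. Oblivious adversaries have $g=0$. Memory $m$ corresponds to $g(k)=\mathbf 1\{k\le m\}$.

A *run* is a maximal interval of rounds with the same action. Let $r_t$ be the length of the current run up to and including round $t$. Then

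$$|f_t(x_{1:t})-\ell_t(x_t)|\le g(r_t)\,\mathbf 1\{r_t<t\}.\tag{1}$$

We use Freedman's (1975) inequality in the following form. Suppose a martingale starts at zero, has increments bounded by $c$ in absolute value, and has conditional variances summing to at most $v$. Then with probability at least $1-\delta$, its final absolute value is at most $\sqrt{2v\ln(2/\delta)}+c\ln(2/\delta)$.

## 4 Full Information

### 4.1 Algorithm Sketch

By (1), many switches in quick succession cost little more than one. We therefore count the time windows that contain a switch. A *level-$j$ window* is an interval $[1+n2^j,\,1+(n+1)2^j]$ with integer $n\ge0$. Let $\mathcal W_j$ be the set of those contained in $[1,T]$.

We run exponential weights with two *anchors* per level. One is the distribution at the start of the current window. The other is the coordinatewise minimum of the distributions since then. Dividing the weights by small powers of the anchors creates a negative term in the regret, which pays for movement within windows. Negative terms for one-step movement are familiar from optimistic mirror descent (Rakhlin and Sridharan, 2013). The running minimum plays the role of the running extremum in pathwise proofs of Doob's inequality (Acciaio et al., 2013).

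### 4.2 Anchored Exponential Weights

Let $J$ be the largest integer with $2^J\le T/\max\{1,\ln N\}$. For $0\le j\le J$ let $a_j=\Pr[2^{j-1}<K\le2^j]$, and let $a_\infty=\Pr[K>2^J]$. Set

$$\Lambda=1+\sum_{j=0}^Ja_j2^{j/2},\qquad c_j=\frac{a_j2^{j/2}}{8\Lambda},\qquad\eta=\frac1{2\Lambda}\sqrt{\frac{\ln N}T}.$$

Levels with $a_j=0$ are ignored.

> **Algorithm 1.** Start with $q^j_0(i)=\mu^j_0(i)=1/N$. In round $t$:
>
> 1. Let $w_t(i)=e^{-\eta\sum_{s<t}\ell_s(i)}\prod_j\big(q^j_{t-1}(i)\,\mu^j_{t-1}(i)\big)^{-c_j}$. Let $Z_t=\sum_iw_t(i)$ and $p_t=w_t/Z_t$.
> 2. Let $G_t=\{(i,u):0\le u\le p_t(i)\}$. If $t=1$, draw a uniform point of $G_1$. Otherwise keep the current point if it lies in $G_t$, and redraw it uniformly from $G_t\setminus G_{t-1}$ if it does not. Play its first coordinate.
> 3. For each $j$, if $2^j$ divides $t-1$, set $q^j_t=\mu^j_t=p_t$. Otherwise set $q^j_t=q^j_{t-1}$ and $\mu^j_t=\min\{\mu^j_{t-1},p_t\}$.

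Step 2 is a variant of the dartboard of Geulen et al. (2010). A round takes $O(Nd)$ arithmetic operations and uses only $\ell_t$.

**Theorem 4.1.** *Algorithm 1 has regret $O(F(g))$ against every $g$-fading adversary.*

The distributions $p_t$ are deterministic. Every $G_t$ has area one, so by induction the point is uniform on $G_t$ and $x_t\sim p_t$. The point stays fixed throughout a window $I$ if it starts in $\bigcap_{t\in I}G_t$. Hence the action changes within $I$ with probability at most

$$P_I=1-\sum_i\min_{t\in I}p_t(i).$$

**Lemma 4.2.** *For every action $i^*$,*

$$\eta\sum_t\big(\langle p_t,\ell_t\rangle-\ell_t(i^*)\big)+\frac18\sum_jc_j\sum_{I\in\mathcal W_j}P_I^2\le2\ln N+\frac{\eta^2T}2.$$

*Proof.* Let $v$ range over all anchors, and let $c_v$ be the constant of its level. Then $\sum_vc_v\le1/4$.

Put $z(i)=2\eta(\langle p_t,\ell_t\rangle-\ell_t(i))\in[-1,1]$. Under $p_t$ it has mean zero and variance at most $\eta^2$. Since $e^z\le1+z+z^2$ on $[-1,1]$, we get $\sum_ip_t(i)e^{z(i)}\le1+\eta^2$. Apply the AM–GM inequality with weights $1/2$ and $2c_v$, placing the remaining weight on the number 1:

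$$e^{\eta\langle p_t,\ell_t\rangle}\frac{Z_{t+1}}{Z_t}=\sum_ip_t(i)e^{z(i)/2}\prod_v\Big(\frac{v_{t-1}(i)}{v_t(i)}\Big)^{c_v}\le1+\frac{\eta^2}2+\sum_v2c_v\sum_ip_t(i)\Big(\sqrt{\frac{v_{t-1}(i)}{v_t(i)}}-1\Big).$$

Each $v_t(i)$ equals either $v_{t-1}(i)$ or $p_t(i)$. In both cases,

$$2p_t(i)\Big(\sqrt{\frac{v_{t-1}(i)}{v_t(i)}}-1\Big)=v_{t-1}(i)-v_t(i)-\big(\sqrt{v_t(i)}-\sqrt{v_{t-1}(i)}\big)^2.$$

Take logarithms, use $\ln(1+y)\le y$, and sum over $t$. The linear terms telescope to at most $\sum_vc_v\le1/4$. We have $Z_1\le N^{5/4}$. Anchors are at most one, so $Z_{T+1}\ge e^{-\eta\sum_t\ell_t(i^*)}$. As $\frac54\ln N+\frac14\le2\ln N$, we obtain

$$\eta\sum_t\big(\langle p_t,\ell_t\rangle-\ell_t(i^*)\big)+\sum_vc_v\sum_t\|\sqrt{v_t}-\sqrt{v_{t-1}}\|_2^2\le2\ln N+\frac{\eta^2T}2.\tag{2}$$

Now fix $I=[s,t]\in\mathcal W_j$ and let $\nu=\min\{\mu^j_{t-1},p_t\}$, so that $P_I=\sum_i(p_s(i)-\nu(i))$. Coordinatewise,

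$$0\le\sqrt{p_s}-\sqrt\nu\le\big|\sqrt{p_t}-\sqrt{p_s}\big|+\Big|\sqrt{p_t}-\sqrt{\mu^j_{t-1}}\Big|.$$

By Cauchy–Schwarz,

$$P_I^2\le4\|\sqrt{p_s}-\sqrt\nu\|_2^2\le8\|\sqrt{p_t}-\sqrt{p_s}\|_2^2+8\Big\|\sqrt{p_t}-\sqrt{\mu^j_{t-1}}\Big\|_2^2.$$

The last two squared norms are the terms of (2) for the anchors $q^j$ and $\mu^j$ at time $t$. Summing over windows proves the lemma. ∎

### 4.3 Putting It Together

*Proof of Theorem 4.1.* Take $K$ independent of the algorithm. By (1), the expected loss exceeds $\sum_t\langle p_t,\ell_t\rangle$ by at most the expected number of rounds with $r_t<\min\{K,t\}$.

If $K\le2^j$, each such round comes fewer than $2^j$ rounds after a switch. The switches within one window of $\mathcal W_j$ account for at most $2^{j+1}$ such rounds. Those in the final, incomplete window account for at most $2^j$. The excess is therefore at most

$$\sum_ja_j\Big(2^{j+1}\sum_{I\in\mathcal W_j}P_I+2^j\Big)+a_\infty T.$$

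We have $|\mathcal W_j|\le T/2^j$ and

$$a_j2^{j+1}P_I\le\frac{c_jP_I^2}{8\eta}+\frac{8\eta a_j^24^j}{c_j}.$$

Lemma 4.2 cancels the terms in $P_I^2$. The regret is thus at most

$$\frac{2\ln N}\eta+65\eta T\Lambda^2+\Lambda\sqrt T+a_\infty T=O\big(\Lambda\sqrt{T\ln N}+a_\infty T\big).$$

It remains to compare this with $F(g)$. The quantity $\min\{T,\sqrt{KT\ln N}\}$ is always at least $\sqrt{T\ln N}$. It is at least $\sqrt{2^{j-1}T\ln N}$ on the event defining $a_j$, and at least $T/2$ when $K>2^J$. So the bound is $O(F(g))$. ∎

### 4.4 Regret Lower Bound for Full Information

**Theorem 4.3.** *For every profile $g$ and every algorithm, some $g$-fading adversary forces regret $\Omega(F(g))$.*

*Proof.* As in Kumar et al. (2023), we score an old action using randomness drawn after it was played. Here all lags share the same randomness, so that one action gains at every scale.

Let $\xi_t(i)$ be independent standard Gaussians. For $k\le t$, let $s_{t,k}(i)=\operatorname{sign}\sum_{u=t-k+1}^t\xi_u(i)$. Let $\pi$ be the law of $\min\{K,\lceil T/2\rceil\}$, and set

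$$f_t(x)=\frac12-\frac12\sum_{k\le t}\pi_k\,s_{t,k}(x_{t-k+1}).$$

If two sequences agree in their last $h$ coordinates, their losses differ by at most $\sum_{k>h}\pi_k\le g(h)$. So the adversary is $g$-fading. The action $x_{t-k+1}$ is independent of $s_{t,k}$, so the learner's expected loss is $T/2$.

Let $Y_i=T^{-1/2}\sum_t\xi_t(i)$ and $i^*=\arg\max_iY_i$. Given $Y$, a sum of $k$ of the variables $\xi_u(i^*)$ is Gaussian with mean $kY_{i^*}/\sqrt T$ and variance $k(T-k)/T$. Hence

$$\mathbb E\,s_{t,k}(i^*)=\mathbb E\,\psi(\lambda Y_{i^*}),$$

where $\lambda=\sqrt{k/(T-k)}$, $\psi=2\Phi-1$, and $\Phi$ is the Gaussian distribution function. Since $\psi$ is odd and increasing,

$$\mathbb E\,\psi(\lambda Y_{i^*})=\mathbb E[\psi(\lambda Y_{i^*})-\psi(\lambda Y_1)]\ge\Pr[Y_1\le0]\,\Pr\Big[\max_{i\ge2}Y_i\ge\sqrt{\ln N}\Big]\,\psi(\lambda\sqrt{\ln N}).$$

The second probability is positive for every $N\ge2$ and tends to one, so it is bounded below by a constant. The right side is therefore $\Omega(\min\{1,\sqrt{k\ln N/T}\})$.

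Each $k$ in the support of $\pi$ contributes in at least $T/2$ rounds. So the regret averaged over $\xi$ is $\Omega(\sum_k\pi_k\min\{T,\sqrt{kT\ln N}\})$. Truncating $K$ at $\lceil T/2\rceil$ changes this expression by at most a constant factor. ∎

## 5 Bandit Feedback

In this section $N\le T$ and $\sqrt{NT}\le R\le T$. Taking $B=1$ shows that $V(g)$ and $A_R(g)$ are at most $2T$.

**Theorem 5.1.** *Given only $N$, $T$ and $R$, Algorithm 2 runs in polynomial time. For every profile $g$ and every $g$-fading adversary, its regret is*

$$O\big(d^3\,(R+V(g)+A_R(g))\big).$$

If $g$ is known, take $R=\min\{V(g),T\}$. Since $g(B)\le\sigma(B)/B$, the bound becomes $\tilde O(V(g))$. Tuned batching also gives this special case.

### 5.1 Algorithm

We run a standard bandit algorithm on batches of length $b$. Short batches can mislead it, because an action may show its true loss only after a long run. We therefore interrupt it with random *probes* of many lengths.

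For each length and action, an *auditor* uses the probes to estimate our lead over that action. If the lead grows, the auditor needs less precision and probes less often, which keeps the probing of bad actions cheap. If we fall behind, it raises an alarm, and we start a new *phase* with $b$ doubled.

#### 5.1.1 The base algorithm

We use Exp3-SIX (Neu, 2015) with a horizon of $n$ steps, where $N\le n\le T$. Let $\eta=1/\sqrt{nN}$ and let $p_1$ be uniform. At step $s$ it draws $i_s\sim p_s$, observes $y_s(i_s)$, and sets

$$\hat y_s(i)=\frac{y_s(i)\mathbf 1\{i_s=i\}}{p_s(i)+\eta},\qquad p_{s+1}(i)=\Big(1-\frac1T\Big)\frac{p_s(i)e^{-\eta\hat y_s(i)}}{\sum_jp_s(j)e^{-\eta\hat y_s(j)}}+\frac1{NT}.$$

We need a guarantee on all intervals, which follows from Neu's argument.

**Lemma 5.2.** *Suppose each $y_s\in[0,1]^N$ is determined before $i_s$ is drawn. With probability at least $1-T^{-3}$, every interval $I$ and action $j$ satisfy $\sum_{s\in I}(y_s(i_s)-y_s(j))=O(d\sqrt{nN})$.*

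*Proof.* Telescope $\ln p_s(j)$ over $I$, using $p_s(j)\ge1/(NT)$ and $p_s(i)\hat y_s(i)\le1$. This gives

$$\sum_{s\in I}\big(\langle p_s,\hat y_s\rangle-\hat y_s(j)\big)\le\frac{\ln(NT)+2}\eta+\frac\eta2\sum_{s\in I}\sum_i\hat y_s(i).$$

Also $\langle p_s,\hat y_s\rangle=y_s(i_s)-\eta\sum_i\hat y_s(i)$.

With $z=\eta y_s(i)\mathbf 1\{i_s=i\}/p_s(i)$ we have $\eta\hat y_s(i)\le z/(1+z)\le\ln(1+z)$. So $e^{\eta(\hat y_s(i)-y_s(i))}$ has conditional mean at most one. By Markov's inequality and a union bound, with the stated probability $\sum_I\hat y_s(i)\le\sum_Iy_s(i)+O(d/\eta)$ for all $I$ and $i$. Substituting gives the bound $O(d/\eta+\eta nN+dN)=O(d\sqrt{nN})$. ∎

#### 5.1.2 Scheduling the probes

Fix a phase with batch length $b$. Number its rounds from 1, and set $\ell_t=0$ after the game ends. For a large universal constant $C_0$, put

$$\Delta=\sqrt{NTb},\qquad\theta=\frac1{100d},\qquad\iota=C_0d^2.$$

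The *levels* are the integers $k\ge0$ with $2^k\Delta\le T$. There are at most $d$ of them. Level $k$ divides time into $\lfloor T/B_k\rfloor$ consecutive *cells* of length $B_k=2^kb$. Note that $B_k\le\Delta/N$. For $c\ge2$, the *slot* $(k,c)$ is the union of cells $c-1$ and $c$. Its first cell lets the adversary forget, and its second is measured.

The schedule is drawn at the start of the phase.

1. Request each level-$k$ slot independently with probability $\theta2^{-k}$.
2. Call a level-$k$ slot *clear* if no other requested slot of level at least $k$ meets it. At most three slots of each such level meet it. So it is clear with an explicitly computable probability $\pi_{k,c}\ge1-6\theta\ge1/2$.
3. *Keep* each requested clear slot with probability $1/(2\pi_{k,c})$.
4. Give each slot an independent uniform label in $[N]$ and an independent uniform mark in $[0,1]$.

Kept slots are disjoint. Step 3 equalizes their probabilities by rejection, as in the policy-switching routine of Chandrasekaran and Tewari (2021).

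Let $Z_c^{k,i,e}$ indicate that slot $(k,c)$ is kept, has label $i$, and has mark at most $4^{-e}$. Set $Z_1^{k,i,e}=0$. Define

$$\gamma_{k,e}=\frac{\theta\,2^{-k}4^{-e}}{2N},\qquad D_{k,e}=\iota\,2^{k+e}\Delta.$$

Then $\mathbb EZ_c^{k,i,e}=\gamma_{k,e}$ for every $c\ge2$.

> **Algorithm 2.** Start with $b=\lceil R^2/(NT)\rceil$. If $\Delta>T$ at the start of a phase, play arbitrarily until the end. Otherwise draw a fresh schedule and restart the base algorithm with $n=\lfloor T/b\rfloor$. Give each auditor $(k,i)$ a *stage* $e=0$ and a *counter* $X=0$.
>
> - At the start of a kept level-$k$ slot with label $i$, let $e$ be the current stage of auditor $(k,i)$. If the mark is at most $4^{-e}$, play $i$ throughout the slot. This is a probe.
> - In every level-0 cell outside the probes, play the base algorithm's next action and give it the average observed loss.
> - At the end of level-$k$ cell $c$, let $Y_c$ be the total loss observed in that cell. Each auditor $(k,i)$ adds $(Z_c^{k,i,e}/\gamma_{k,e}-1)Y_c$ to its counter.
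>   - If $X>10D_{k,e}$, the auditor increases $e$ by one and resets $X$ to zero.
>   - If $X<-4D_{k,e}$, it raises an alarm. The phase ends and $b$ is doubled.

Stages never decrease. So whenever the indicator in a counter update is one, the corresponding probe has been played.

### 5.2 Analysis

We condition on the history before a phase with $\Delta\le T$, which makes its vectors $\ell_t$ deterministic. Let $L_c(j)$ be the sum of $\ell_t(j)$ over cell $c$ of the level under discussion, with $L_0(j)=0$. Call $(k,e)$ *admissible* if $2^{k+e}\Delta\le T$. We drop indices from $Z$, $\gamma$ and $D$ when they are fixed.

**Lemma 5.3.** *With probability at least $1-T^{-3}$,*

$$\Big|\sum_{c\in\mathcal C}\big(Z_c^{k,i,e}/\gamma_{k,e}-1\big)y_c\Big|\le D_{k,e}$$

*for all admissible $(k,e)$, all actions $i,j$, all intervals $\mathcal C$ of cells, and each of the sequences $y_c=L_c(j)$, $y_c=L_{c-1}(j)$ and $y_c=B_k$.*

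*Proof.* Fix one such sum and let $h=2^{k+e}\Delta\le T$. Cell 1 contributes at most $B_k\le h$, so we omit it. The parameters satisfy

$$TB_k/\gamma=200d\,h^2,\qquad B_k/\gamma\le200d\,h.\tag{3}$$

Let $\alpha_c$ indicate that no requested slot of level above $k$ meets slot $(k,c)$. Let $\bar\alpha_c=\mathbb E\alpha_c\ge1/2$.

First condition on the requests above level $k$. Then $Z_c$ has mean $\gamma\alpha_c/\bar\alpha_c\le2\gamma$. It depends only on its own coins and on the level-$k$ requests $c-1,c,c+1$. So the $Z_c$ are independent within each residue class modulo 3. By (3) and Freedman's inequality, with probability at least $1-3\delta$,

$$\Big|\sum_c(Z_c/\gamma-\alpha_c/\bar\alpha_c)y_c\Big|=O(dh\ln(2/\delta)).$$

The remainder $\sum_c(\alpha_c/\bar\alpha_c-1)y_c$ is a mean-zero function of the independent requests above level $k$. One request of level $k'$ affects at most $2B_{k'}/B_k+1$ terms, so it changes the remainder by at most $5B_{k'}\le3\Delta$. Expose these requests one at a time. The resulting martingale has conditional variances summing to at most

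$$\sum_{k'}\frac T{B_{k'}}\,\theta2^{-k'}\,25B_{k'}^2\le Tb\le\Delta^2.$$

The remainder is therefore $O(\Delta\ln(2/\delta))$ in absolute value with probability at least $1-\delta$.

There are $T^{O(1)}$ sums. Taking $\delta$ to be a suitable inverse power of $T$ bounds all of them by $O(d^2h)$. This is at most $D$ when $C_0$ is large. ∎

From now on, assume the events of Lemmas 5.2 and 5.3. In Lemma 5.2, $y_s(j)$ is the average loss that playing $j$ throughout the $s$-th base cell would incur after the actual history.

Our lead over action $i$ on an interval $I$ of rounds is

$$H_i(I)=\sum_{t\in I}\big(\ell_t(i)-f_t(x_{1:t})\big).$$

Suppose $I$ consists of completed level-$k$ cells within one admissible stage of auditor $(k,i)$. Let $X(I)$ be the amount added to the counter during $I$. Then

$$X(I)-H_i(I)=\sum_c(Z_c/\gamma-1)L_c(i)+\sum_c(Z_c/\gamma)(Y_c-L_c(i)).$$

If $Z_c=1$, action $i$ has run length above $B_k$ throughout cell $c$, so $|Y_c-L_c(i)|\le B_kg(B_k)$. Lemma 5.3 now gives

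$$|X(I)-H_i(I)|\le2D+g(B_k)|I|.\tag{4}$$

Moving to the next stage thus requires $10D<2D+2T$, which makes that stage admissible too. Hence all stages that are reached are admissible. By (3), one update changes the counter by at most $D$. So the counter stays in $[-5D,11D]$ during a stage, including at its last update.

The next lemma bounds the regret of a phase whether or not its batch length is suitable.

**Lemma 5.4.** *If the phase lasts $\tau$ rounds, then for every level $k$ and action $i$,*

$$-H_i([1,\tau])\le8\iota\,2^k\Delta+\tau g(B_k).$$

*Proof.* Let $E$ be the last stage of auditor $(k,i)$, and let $I_e$ be the union of the completed cells of stage $e$. By (4), each stage $e<E$ has lead at least $8D_{k,e}-g(B_k)|I_e|$. Stage $E$ has lead at least $-7D_{k,E}-g(B_k)|I_E|$. An unfinished cell loses at most $B_k\le D_{k,E}$. Add these bounds and use $\sum_{e<E}D_{k,e}=D_{k,E}-D_{k,0}$. ∎

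Next we show that a suitable batch length is never abandoned.

**Lemma 5.5.** *If $T\sigma(b)/b\le\Delta$, no alarm is raised.*

*Proof.* Let $M\ge0$ be the maximum of $-H_j(I)$ over all actions $j$ and all intervals $I$ of the phase, including the empty one. We claim that $M\le\iota\Delta$. This suffices: we have $Tg(B_k)\le T\sigma(b)/b\le\Delta\le D$, so (4) keeps every counter at or above $-M-3D\ge-4D$.

To prove the claim, fix $j$ and $I$. Split $I$ into whole base cells, whole probes, and at most two partial pieces.

- The partial pieces contribute at most $2\Delta$ to $-H_j(I)$.
- On the base cells, Lemma 5.2 bounds our loss by $b\sum_sy_s(j)+O(d\Delta)$.
- By (1), replacing $b\,y_s(j)$ by the sum of $\ell_t(j)$ over its cell costs at most $\sigma(b)$. The same holds for replacing the loss on a level-0 cell of a probe of $i$ by the sum of $\ell_t(i)$. These costs total at most $\Delta$.

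Therefore

$$-H_j(I)\le O(d\Delta)+\sum_{k,i}\ \sum_{\substack{\text{probes }(k,c)\subseteq I\\ \text{with label }i}}\big(L_{c-1}(i)-L_{c-1}(j)+L_c(i)-L_c(j)\big).$$

Fix $(k,i,e)$. Let $\mathcal C$ be the set of $c$ such that slot $(k,c)$ lies in $I$ and cell $c-1$ belongs to stage $e$ of auditor $(k,i)$. This set is an interval. One of its slots is a probe of $i$ exactly when $Z_c^{k,i,e}=1$. By four applications of Lemma 5.3, these probes contribute at most

$$\gamma\Big(4D+\sum_{c\in\mathcal C}\big(L_{c-1}(i)-L_{c-1}(j)\big)+\sum_{c\in\mathcal C}\big(L_c(i)-L_c(j)\big)\Big).$$

The first sum equals $H_i(I')-H_j(I')$, where $I'$ is the union of the cells $c-1$. This interval lies within stage $e$. The range of the counter and (4) give $H_i(I')\le16D+3D$, so the first sum is at most $19D+M$. The second sum exceeds the first by at most $2B_k\le D$. The contribution is thus at most $\gamma(43D+2M)$.

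Finally,

$$\sum_{k,i,e}\gamma_{k,e}D_{k,e}\le d\theta\iota\Delta=\frac{\iota\Delta}{100},\qquad\sum_{k,i,e}\gamma_{k,e}\le\frac{4\theta}3\le\frac1{100}.$$

Maximizing over $j$ and $I$ gives $M\le O(d\Delta)+0.43\,\iota\Delta+0.02M$, where the implied constant does not depend on $C_0$. So $M\le\iota\Delta$ when $C_0$ is large. ∎

*Proof of Theorem 5.1.* There are at most $d$ phases. Failures of Lemmas 5.2 and 5.3 therefore contribute $O(1)$ to the expected regret. Assume there are none.

The first phase has $R\le\Delta\le\sqrt2R$, and each alarm multiplies $\Delta$ by $\sqrt2$. Suppose $\Delta\ge V(g)$. Then $b$ is at least the minimizer defining $V(g)$. Since $\sigma(b)/b$ is nonincreasing, $T\sigma(b)/b\le V(g)\le\Delta$, and Lemma 5.5 rules out an alarm. Hence every phase has $\Delta\le\sqrt2\max\{R,V(g)\}$.

Let $B$ be the minimizer defining $A_R(g)$. In a given phase, let $k\ge0$ be least with $2^kb\ge B$. Since $\Delta/b=NT/\Delta\le NT/R$,

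$$2^k\Delta\le\Delta+2NTB/R.$$

If $2^k\Delta\le T$, Lemma 5.4 bounds the regret of the phase against every action by $8\iota2^k\Delta+\tau g(B)$. Otherwise the same bound is trivial. Summing over phases proves the theorem. ∎

**Remark.** Dekel et al. (2014) show that an algorithm with oblivious regret $\tilde O(\sqrt T)$ can be forced to switch $\tilde\Omega(T)$ times. This is consistent with Theorem 5.1. Here the cost of a switch is part of the observed loss, and the auditors detect when it matters.

### 5.3 Regret Lower Bounds for Bandit Feedback

We use the multiscale random walk of Dekel et al. (2014). Let $t^-$ be $t$ minus the largest power of two dividing $t$. Put $W_0=0$ and $W_t=W_{t^-}+\xi_t$, where the $\xi_t$ are independent centered Gaussians of variance $s^2=1/(96d\ln(2T))$.

Each $W_t$ is a sum of at most $d$ increments, so $\max_t|W_t|\le1/4$ with probability at least $1-1/(4T^2)$. Each round lies in at most $d$ of the intervals $(t^-,t]$, at most one of each length.

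Given *offsets* $o_t:[N]^t\to[-\frac14,\frac14]$, let $f_t$ be $\frac12+W_t+o_t$ clipped to $[0,1]$. This adversary is $g$-fading if the offsets are. Since clipping is rare, for every action $i$ the regret averaged over $W$ is at least

$$\mathbb E\sum_to_t(x_{1:t})-\sum_to_t(i,\dots,i)-1.\tag{5}$$

We hide a bonus behind a long run. For $B\ge0$, let $z_t^i=\mathbf 1\{x_t=i,\ r_t>B\}$. Let $Q_i$ be the number of runs of action $i$ longer than $B$. Put $\kappa=d/s^2=O(d^3)$.

**Lemma 5.6.** *Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of the action sequence under offsets $o_t$ and $o_t-\varepsilon z_t^i$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\kappa\varepsilon^2\,\mathbb E_0Q_i$.*

*Proof.* Condition on the learner's randomness. By data processing, it suffices to compare the laws of the unclipped observations $U_t=W_t+o_t$. Set $U_0=o_0=z^i_0=0$.

Given the past, $U_t$ is Gaussian with variance $s^2$ and mean $U_{t^-}-o_{t^-}+o_t$. The means in the two models differ by $\varepsilon|z_t^i-z^i_{t^-}|$. By the chain rule, the divergence is $\varepsilon^2/(2s^2)$ times the expected number of $t$ with $z^i_t\ne z^i_{t^-}$. The sequence $z^i$ changes value at most $2Q_i$ times, and each change lies in at most $d$ intervals $(t^-,t]$. ∎

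**Theorem 5.7.** *If a bandit algorithm has regret at most $\rho$ against all $g$-fading adversaries, then $\rho+1=\Omega(V(g)/d^{3/2})$.*

*Proof.* Put $\bar\rho=\rho+1$, $\varepsilon=16\bar\rho/T$ and $n=N/(8\kappa\varepsilon^2)$. If $\varepsilon>1/16$ or $n<2$, then $\bar\rho=\Omega(T/\sqrt\kappa)$ and we are done. Assume otherwise.

Let $B$ be the largest $k\le T/2$ with $g(k)\ge4\varepsilon$, or zero if there is none. Take

$$o_t=\tfrac14g(r_t)\mathbf 1\{r_t\le B\},$$

with alternatives $o_t-\varepsilon z^i_t$. All of these are $g$-fading. Indeed, two sequences that agree in their last $k$ coordinates have equal offsets unless both run lengths are at least $k$ and $k\le B$. In that case the offsets differ by at most $g(k)/4+\varepsilon\le g(k)$.

Let $Q=\sum_iQ_i$. We claim that $\mathbb E_0Q>n$. If not, Lemma 5.6, Pinsker's inequality and Jensen's inequality bound the average over $i$ of $\mathrm{TV}(\mathbb P_0,\mathbb P_i)$ by $1/4$. Since $\sum_{i,t}z_t^i\le T-B$ and $N\ge2$, some $i$ has $\mathbb E_i\sum_tz_t^i\le\frac34(T-B)$. Moreover $o_t(x_{1:t})\ge o_t(i,\dots,i)$, because $r_t\le t$. So (5) gives

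$$\bar\rho\ge\varepsilon(T-B)/4\ge2\bar\rho,$$

a contradiction.

Thus $2\le n<\mathbb E_0Q\le T/(B+1)$. In particular $B+1\le T/2$, so $g(k)<4\varepsilon$ for all $k>B$. Under $\mathbb P_0$, each run longer than $B$ pays offsets totalling $\sigma(B)/4$, and a constant action pays this once. By (5),

$$\bar\rho\ge(n-1)\sigma(B)/4\ge n\sigma(B)/8.$$

Now take $B'=\lceil T/n\rceil\le2T/n$. Since $\sigma(B')\le\sigma(B)+4\varepsilon B'$,

$$V(g)\le\sqrt{NTB'}+\frac{T\sigma(B')}{B'}\le4\sqrt\kappa\,\varepsilon T+n\sigma(B)+4\varepsilon T=O(\sqrt\kappa\,\bar\rho).\qquad∎$$

**Theorem 5.8.** *Suppose a bandit algorithm has regret at most $R$ against all oblivious adversaries and at most $\rho$ against all $g$-fading adversaries. Then $\rho+R=\Omega(A_R(g)/d^3)$.*

*Proof.* Put $\bar\rho=\rho+R$ and $\varepsilon=16\bar\rho/T$. We may assume $\varepsilon\le1/16$. Let $B$ be the largest $k\le T/8$ with $g(k)\ge2\varepsilon$, or zero if there is none.

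Take the oblivious offsets $o_t=-\varepsilon\mathbf 1\{x_t=1\}$, and let $T_i$ count the plays of action $i$. By (5), $\varepsilon\sum_{i\ne1}\mathbb E_0T_i\le R+1\le2R$. So some $i\ne1$ has

$$\mathbb E_0T_i\le\frac{2R}{\varepsilon(N-1)}\le\min\Big\{\frac T8,\frac{4R}{\varepsilon N}\Big\}.$$

The alternative $o_t-2\varepsilon z_t^i$ is $g$-fading by the argument in the previous proof. Under it, always playing $i$ has total offset $-2\varepsilon(T-B)$. The learner's total offset is at least $-\varepsilon(T+T_i)$.

If $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le1/2$, then $\mathbb E_iT_i\le5T/8$. In that case (5) gives $\rho\ge\varepsilon T/8-1=2\bar\rho-1>\rho$, which is impossible. So Pinsker's inequality, Lemma 5.6 and $Q_i\le T_i/(B+1)$ give

$$\frac12<\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{16\kappa\varepsilon R}{N(B+1)}.$$

Rearranging, $NT(B+1)/R<512\kappa\bar\rho$.

If $g(B+1)<2\varepsilon$, then $A_R(g)\le512\kappa\bar\rho+32\bar\rho$. Otherwise $B+1>T/8$, so $NT(B+1)/R>T/4$, and $A_R(g)\le2T=O(\kappa\bar\rho)$. ∎

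## 6 Conclusion

We determined the minimax policy regret for every rate of forgetting, up to constants with full information and up to logarithms with bandit feedback. In the bandit case we also determined the cost of retaining a given guarantee against oblivious adversaries. For polynomial decay there are three thresholds. Long memory stops affecting the full-information rate above $\beta=1/2$. It costs a bandit learner no more than bounded memory above $\beta=1$. Not knowing the memory is free from $\beta=2$ onwards.

Some questions remain. First, our bandit bounds leave a polylogarithmic gap. Second, Algorithm 1 uses $g$ to weight its time scales, and we do not know whether regret $O(F(g))$ is attainable for all profiles at once. Finally, the rates under the intermediate feedback of Cesa-Bianchi et al. (2013) are not settled by our results: Theorem 5.1 applies there, but the constructions of Section 5.3 do not.
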